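\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\id}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ang}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label={(\arabic*).}}

\begin{document}

\title{Time-Inconsistency with Hyper-Rough Volatility:\\ Sharp Limits of Weak Equilibrium in the Volterra Heston Model}
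\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the kernels for which the weak equilibrium condition selects a mean-variance portfolio in the Volterra Heston model. The kernel is completely monotone and integrable, and the criterion applies to terminal wealth or to log returns. Strategies and deviations are bounded predictable processes, and the condition is imposed almost surely at each positive time. If the kernel is square integrable, the strategy of Han and Wong is the only weak equilibrium. Otherwise, every deterministic strategy is a weak equilibrium, and every strategy satisfies the condition at almost every time. For the fractional kernel with Hurst parameter $H\in(-1/2,1/2)$, we then divide the gain from a deviation of length $h$ by $h^p$ instead of $h$. Among continuous deterministic strategies, this singles out the Han--Wong strategy exactly when $1\le p<2$ for $H>0$, and exactly when $H+3/2\le p<3H+5/2$ for $H\le0$. Smaller powers accept all of these strategies and larger powers accept none. For log returns and $H\le 0$, an example shows that no power singles it out among all strategies. Measuring the length of a deviation in realized variance restores existence and uniqueness for all of our kernels.
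\end{abstract}

\section{Introduction}
Mean-variance preferences are time-inconsistent: a plan that is best today will be abandoned tomorrow. Following \citet{strotz}, the investor is therefore modeled as a sequence of selves who play a game. In continuous time, the usual solution concept is the weak equilibrium \citep{ekeland,bjork}. The self at time $t$ may deviate on an interval of length $h$, and her gain must be at most $o(h)$. Equilibrium portfolios under stochastic volatility are obtained by \citet{basak} for terminal wealth and by \citet{dai} for log returns. As the condition is only of first order, \citet{huang} and \citet{he} study stronger notions. In portfolio problems, however, first-order information often identifies a single strategy; see \citet{hu}.

Rough volatility brings memory into this game. \citet{hw} develop an equilibrium theory for Volterra processes and solve both portfolio problems in the Volterra Heston model of \citet{alp}. We follow them in calling the two problems \emph{const-MV} and \emph{log-MV}. Their kernel $K$ is square integrable, which for the fractional kernel means $H>0$. Their formulas, on the other hand, make sense whenever $K$ is integrable. So does the market. \citet{jr} derive the hyper-rough Heston model, with $H\in(-1/2,0]$, from market impact, and \citet{aj} proves weak well-posedness for integrable kernels. \citet{aghh} have recently solved a time-consistent investment and consumption problem in this generality.

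It is natural to expect that the equilibrium theory extends in the same way. Is square integrability only a technical assumption? Can the error $o(h)$ be improved? Does the right normalization depend on roughness? We give sharp answers for bounded predictable strategies and deviations, with the condition imposed almost surely at positive times.

\begin{itemize}
\item Section \ref{Sec:Threshold} shows that square integrability is the exact threshold among completely monotone kernels. If $K\in L^2$, the Han--Wong strategy is the unique weak equilibrium. If $K\notin L^2$, \emph{every} deterministic strategy is a weak equilibrium, whatever the risk aversion and the risk premium. Every other strategy satisfies the condition at almost every time.
\item Section \ref{Sec:Orders} finds the exact orders of the gains for the fractional kernel. When $H\le0$, a deviation gains $h^{H+3/2}$ against a continuous deterministic strategy that violates the first-order condition, and $h^{3H+5/2}$ against the Han--Wong strategy. When $H>0$, the same orders hold if the spot variance is zero, and the orders are $h$ and $h^2$ if it is positive. This identifies all powers of $h$ that separate the two types of strategies.
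\item Section \ref{Sec:Spurious} shows that a new normalization is not enough. In the log-MV case with $K\notin L^2$, we construct a path-dependent strategy that obeys the same sharp bound on gains as the Han--Wong strategy. It has the same mean and a strictly larger variance.
\item Section \ref{Sec:Clock} lets each self control a fixed amount of realized variance. The Han--Wong strategy is then the unique equilibrium for every integrable completely monotone kernel, in both problems.
\end{itemize}

Several earlier results are close to ours. \citet{cz} treats the const-MV problem for semimartingales and normalizes gains by the conditional increments of a general clock. Our first-order condition for that problem is his, and Section \ref{Sec:Clock} follows his point of view. The main contribution here is the failure of the calendar-time condition, with its exact threshold and orders.

The failure is related to the singularity of the integrated variance. This property is proved by \citet{dflm} for a catalytic superprocess that corresponds to $H=0$, and it is stated for general $K\notin L^2$ in \citet[Example 2.2]{aghh}; see also \citet{jr}. Singularity concerns almost every time along a path. The equilibrium condition involves a conditional expectation at a prescribed time, and we need its exact almost sure order. For $0<H<1/2$, \citet{bj} and \citet{fgw} prove that the spot variance has an atom at zero. Proposition \ref{Prop:Orders} determines how the forward variance curve starts on this event, for all $H\in(-1/2,1/2)$.

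Section \ref{Sec:Form} formulates the problem, Section \ref{Sec:Main} states the main results, and Section \ref{Sec:Con} concludes. Appendix \ref{App:Tools} collects facts about Volterra equations, and Appendix \ref{App:Proofs} contains the proofs.

\section{Problem formulation}\label{Sec:Form}
\subsection{Volterra Heston model with an integrable kernel}
Fix positive constants $T,\nu_0,\kappa,\phi,\sigma$, a correlation $\rho\in[-1,1]$, and a risk premium parameter $\theta\ne0$. We write $L^2$ for $L^2(0,T)$ and $*$ for convolution. The following assumption is in force throughout.

\begin{assumption}\label{Assum:K}
The kernel $K$ is strictly positive and completely monotone on $(0,\infty)$, and it is integrable on $(0,T)$.
\end{assumption}

The main example is the fractional kernel
\begin{equation}\label{Eq:Frac}
K(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad \alpha=H+\frac12\in(0,1),
\end{equation}
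which belongs to $L^2$ if and only if $H>0$. The integrated variance $X$ and the stock price $S$ satisfy
\begin{align}
X_t&=\nu_0t+\int_0^tK(t-s)\big(\kappa\phi s-\kappa X_s+\sigma M_s\big)ds,\label{Eq:X}\\
dS_t&=S_t\big(\varUpsilon_tdt+\theta\,dX_t+dN_t\big).\label{Eq:S}
\end{align}
Here $X$ is continuous, adapted and nondecreasing, and the interest rate $\varUpsilon$ is bounded and deterministic. The continuous local martingales $M$ and $N$ start at zero, with $\ang{M}=\ang{N}=X$ and $\ang{M,N}=\rho X$.

\begin{theorem}[{\citealp[Theorem 2.13, Remark 2.14, Lemma 3.1 and Section 7]{aj}}]
System \eqref{Eq:X}--\eqref{Eq:S} has a weak solution. The law of $X$ is unique and $\E[X_T^2]<\infty$.
\end{theorem}

We fix a solution on a filtered space that satisfies the usual conditions, with $\cF_0$ trivial. Conditioning on $\cF_\tau$ is denoted by a subscript $\tau$. If $K\in L^2$, then $X$ is the time integral of the usual Volterra Heston variance \citep[Lemma 2.1]{aj}. The market of \citet{hw} is therefore a special case.

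Let $k$ solve $k+\kappa K*k=K$, and put $\bar k(t)=\int_0^tk(s)ds$. The forward variance curve is
\begin{equation}\label{Eq:xi}
\xi_0(s)=\nu_0+\kappa(\phi-\nu_0)\bar k(s),\qquad \xi_r(s)=\xi_0(s)+\sigma\int_0^rk(s-u)dM_u,\quad r<s.
\end{equation}
It is nonnegative and satisfies $\E_r[X_t-X_r]=\int_r^t\xi_r(s)ds$; see Appendix \ref{App:Tools}.

\subsection{Equilibrium under time-inconsistent preferences}
A \emph{strategy} is a bounded predictable process. We denote the set of strategies by $\cU$ and identify two of them if they agree $d\p\,dX$-a.e. To treat both problems together, let $\varepsilon\in\{0,1\}$ and $b(x)=\theta x-\varepsilon x^2/2$. For a risk aversion $\gamma>0$, define
\begin{equation}
Y^\pi=\int_0^Tb(\pi_s)dX_s+\int_0^T\pi_sdN_s,\qquad J_\tau(\pi)=\E_\tau[Y^\pi]-\frac\gamma2\Var_\tau[Y^\pi].
\end{equation}
In the const-MV case, $\varepsilon=0$, the dollar amount in the stock is $e^{-\int_t^T\varUpsilon_sds}\pi_t$, and $Y^\pi$ is terminal wealth up to an additive constant. In the log-MV case, $\varepsilon=1$, the proportion of wealth in the stock is $\pi_t$, and $Y^\pi$ is the log return up to an additive constant.

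For $\delta\in\cU$ and stopping times $\tau\le\tau'\le T$, the gain from a deviation is
\begin{equation}
G(\pi,\delta;\tau,\tau')=J_\tau\big(\pi+\delta\id_{(\tau,\tau']}\big)-J_\tau(\pi).
\end{equation}
We abbreviate $G_t^h(\pi,\delta)=G(\pi,\delta;t,t+h)$. Limits of conditional expectations as $h\downarrow0$ are taken along rational $h$, so that they do not depend on versions.

\begin{definition}\label{Def:Eq}
Let $p>0$. A strategy $\pi$ passes the test of order $p$ at time $t$ if, for every $\delta\in\cU$,
\begin{equation}
\limsup_{h\downarrow0}\frac{G_t^h(\pi,\delta)}{h^p}\le0\quad\text{a.s.}
\end{equation}
It is an equilibrium of order $p$ if it passes this test at every $t\in(0,T)$. An equilibrium of order one is called a weak equilibrium.
\end{definition}

\begin{remark}
For $p=1$, this is the almost sure version, with bounded deviations, of \citet[Definition 2.7]{hw}. We keep the continuation strategy fixed after a deviation, as in \citet{hu}. This agrees with the feedback formulation when the candidate does not depend on wealth, which is true of the Han--Wong strategies and of our examples. We make no uniqueness claim about wealth-dependent feedback rules. The time $t=0$ is treated in Remark \ref{Rem:Zero}.
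\end{remark}

In this notation, the strategies of \citet[Lemmas 3.1 and 3.4]{hw} are
\begin{equation}\label{Eq:HW}
\hat\pi_t=\frac{\theta-\gamma\rho\sigma\psi(T-t)}{\gamma+\varepsilon},\qquad \psi=k*F(\psi),\qquad F(y)=b\Big(\frac{\theta-\gamma\rho\sigma y}{\gamma+\varepsilon}\Big).
\end{equation}
The equation for $\psi$ is equivalent to $\psi=K*(F(\psi)-\kappa\psi)$, and it has a unique continuous solution on $[0,T]$. Indeed, it is linear if $\varepsilon=0$. If $\varepsilon=1$, then $F(0)>0$ and $F\le\theta^2/2$, so Lemma \ref{Lem:Riccati} applies. The sign condition in \citet[Corollary 3.2]{hw} is not needed for this.

\subsection{The gain from a deviation}
Given $\pi\in\cU$, let $U_t=\E_t[Y^\pi]$. There is a predictable process $z$ with $d\ang{U,N}=z\,dX$ and $z^2dX\le d\ang{U}$. Define the \emph{residual}
\begin{equation}
e=\theta-\varepsilon\pi-\gamma z.
\end{equation}
We call $\pi$ \emph{tame} if $U$ is continuous and $d\ang{U}\le C\,dX$ for some constant $C$.

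\begin{lemma}\label{Lem:FOC}
Every deterministic strategy is tame, and its residual is
\begin{equation}\label{Eq:DetRes}
e_t=\theta-(\gamma+\varepsilon)\pi_t-\gamma\rho\sigma\int_t^Tk(s-t)b(\pi_s)ds.
\end{equation}
A strategy $\pi\in\cU$ satisfies $e=0$, $d\p\,dX$-a.e., if and only if $\pi=\hat\pi$.
\end{lemma}

For $\tau\le\tau'$, put
\begin{equation}
m_j=\E_\tau\big[(X_{\tau'}-X_\tau)^j\big],\qquad w=\E_\tau\big[\ang{U}_{\tau'}-\ang{U}_\tau\big].
\end{equation}
We write $m_j(t,h)$ and $w(t,h)$ when $(\tau,\tau')=(t,t+h)$. Below, $c$ and $C$ are positive deterministic constants that can change between occurrences. They may depend on the model, on $\pi$, and on the bound for $\delta$.

\begin{lemma}\label{Lem:Gain}
Let $\pi,\delta\in\cU$ and $G=G(\pi,\delta;\tau,\tau')$.
\begin{enumerate}
\item We have
\begin{equation}\label{Eq:Gain}
G=\E_\tau\int_\tau^{\tau'}\Big(\delta e-\frac{\gamma+\varepsilon}2\delta^2\Big)dX+\cR,\qquad |\cR|\le C\Big(m_2+\sqrt{m_2(m_1+w)}\Big).
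\end{equation}
\item If $\pi$ is tame, then $G\le C\,\E_\tau\int_\tau^{\tau'}e^2dX+Cm_2$. In particular, $G\le Cm_2$ for $\pi=\hat\pi$.
\item Let $t\in[0,T)$ satisfy $\varepsilon\hat\pi_t\ne\theta$. There are $\delta\in\cU$ and $c>0$ such that, a.s., $G_t^h(\hat\pi,\delta)\ge c\,m_2(t,h)$ for all small $h$.
\end{enumerate}
\end{lemma}

The condition in (3) always holds in the const-MV case. In the log-MV case it holds at least near $T$, because $\hat\pi_T=\theta/(1+\gamma)$.

The lemma gives two scales. An error in the first-order condition is visible at the scale $m_1$. The benefit of a short commitment, which remains even at $\hat\pi$, has the scale $m_2$. A useful normalization must lie between them.

\section{Main results}\label{Sec:Main}
\subsection{Square integrability is the exact threshold}\label{Sec:Threshold}
The mean of $m_1(t,h)$ is asymptotic to $\xi_0(t)h$ for every kernel. Its almost sure behavior can be quite different.

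\begin{proposition}\label{Prop:Spot}
For every $t\in(0,T)$, the limits
\begin{equation}
\nu_t\triangleq\lim_{r\uparrow t}\xi_r(t)=\lim_{h\downarrow0}\xi_t(t+h)=\lim_{h\downarrow0}\frac{m_1(t,h)}h
\end{equation}
exist, are finite, and agree a.s. If $K\notin L^2$, then $\nu_t=0$ a.s.
\end{proposition}

\begin{theorem}[Threshold]\label{Thm:Threshold}
The following hold in both the const-MV and the log-MV case.
\begin{enumerate}
\item If $K\in L^2$, then $\hat\pi$ is a weak equilibrium. It is the only strategy that passes the test of order one at almost every time.
\item If $K\notin L^2$, then every tame strategy is a weak equilibrium. In particular, every bounded deterministic strategy is one. Moreover, every $\pi\in\cU$ passes the test of order one at almost every time.
\end{enumerate}
\end{theorem}

Thus $\hat\pi$ remains a weak equilibrium in a hyper-rough market, but so does holding no stock, or holding any constant short position in a stock with a positive risk premium.

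\begin{remark}\label{Rem:Zero}
Adding the test at $t=0$ changes little. As $m_1(0,h)\sim\nu_0h$, Lemma \ref{Lem:Gain} and \eqref{Eq:Small} show that a continuous deterministic strategy passes this test if and only if $e_0=0$. This holds for $\hat\pi$. For any other such strategy, it can be arranged by a change on an arbitrarily short initial interval. Indeed, by \eqref{Eq:DetRes}, the residual at zero of $\pi_t+a(1-t/\eta)^+$ is continuous in $a$ and tends to $e_0-(\gamma+\varepsilon)a$ as $\eta\downarrow0$. For small $\eta$, it therefore vanishes at some $a$.
\end{remark}

\subsection{Exact orders for the fractional kernel}\label{Sec:Orders}
Let $K$ be given by \eqref{Eq:Frac}. When the spot variance is zero, the relevant quantity is
\begin{equation}
\Lambda_t=\kappa\phi+\frac{\nu_0t^{-\alpha}}{\Gamma(1-\alpha)}+\frac{\alpha}{\Gamma(1-\alpha)}\int_0^t\frac{dX_u}{(t-u)^{1+\alpha}}\in(0,\infty].
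\end{equation}
Its mean is infinite. The main step is to show that it is nevertheless finite whenever $\nu_t=0$.

\begin{proposition}\label{Prop:Orders}
Let $H\in(-1/2,1/2)$ and $t\in(0,T)$. Then $\{\nu_t=0\}=\{\Lambda_t<\infty\}$ a.s. This event has probability one if and only if $H\le0$. On it, a.s. as $h\downarrow0$,
\begin{equation}\label{Eq:Orders}
m_1(t,h)\sim\frac{\Lambda_t}{\Gamma(2+\alpha)}\,h^{H+3/2},\qquad m_2(t,h)\sim\frac{\sigma^2\Gamma(1+2\alpha)\Lambda_t}{\Gamma(1+\alpha)^2\Gamma(2+3\alpha)}\,h^{3H+5/2}.
\end{equation}
On its complement, $m_1(t,h)\sim\nu_th$ and $m_2(t,h)\sim\nu_t^2h^2$ a.s.
\end{proposition}

Define
\begin{equation}
(p_-,p_+)=\begin{cases}(1,\,2),&0<H<1/2,\\ (H+3/2,\;3H+5/2),&-1/2<H\le0.\end{cases}
\end{equation}

\begin{theorem}[Admissible powers]\label{Thm:Orders}
Consider either problem with the fractional kernel. Among continuous deterministic strategies,
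\begin{enumerate}
\item if $0<p<p_-$, every strategy is an equilibrium of order $p$;
\item if $p_-\le p<p_+$, the only equilibrium of order $p$ is $\hat\pi$;
\item if $p\ge p_+$, there is no equilibrium of order $p$.
\end{enumerate}
For $H>0$, statements (2) and (3) hold in the whole class $\cU$.
\end{theorem}

In the rough range, the error $o(h)$ of \citet{hw} can thus be improved to $O(h^2)$ and no further. At $H=0$, the interval $[p_-,p_+)$ jumps from $[1,2)$ to $[3/2,5/2)$. As $H\downarrow-1/2$, both endpoints decrease to $1$, so no single power works for all $H$.

\subsection{Log-MV: a spurious equilibrium at the exact order}\label{Sec:Spurious}
Theorem \ref{Thm:Orders} suggests replacing $h$ by $h^{H+3/2}$ when $H\le0$. The next example shows that this fails once strategies may depend on the variance path.

\begin{theorem}\label{Thm:Spurious}
Consider the log-MV case with $K\notin L^2$. For every $\eta>0$, there is a predictable set $\cD$, determined by the past of $X$, with $\E\int_0^T\id_{\cD^c}dX\le\eta$ and the following properties. Put
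\begin{equation}
\tilde\pi=\hat\pi\,\id_{\cD^c}+(2\theta-\hat\pi)\id_{\cD}.
\end{equation}
\begin{enumerate}
\item For every $t\in[0,T)$ and $\delta\in\cU$, there is an a.s. finite $\cF_t$-measurable $C_t$ such that $G_t^h(\tilde\pi,\delta)\le C_t\,m_2(t,h)$ for all $h\le T-t$.
\item We have $\E[Y^{\tilde\pi}]=\E[Y^{\hat\pi}]$ and
\begin{equation}\label{Eq:Loss}
J_0(\hat\pi)-J_0(\tilde\pi)=2(1+\gamma)\,\E\int_0^T\id_{\cD}\,(\theta-\hat\pi)^2dX.
\end{equation}
This loss is strictly positive if $\eta$ is small.
\end{enumerate}
In particular, for the fractional kernel with $H\le0$, the strategy $\tilde\pi$ is an equilibrium of order $p$ whenever $\hat\pi$ is.
\end{theorem}

The set $\cD$ carries nearly all of the realized variance, yet each fixed time a.s. lies outside it. A self can reach $\cD$ only after an amount of variance that is bounded below. During a short deviation, this is too unlikely to affect the order of her gain.

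\subsection{Equilibrium in the variance clock}\label{Sec:Clock}
The example indicates that the selves should be located where variance accrues. For $x\ge0$, let
\begin{equation}\label{Eq:Clock}
\tau_x=\inf\{t\in[0,T]:X_t\ge x\}\wedge T.
\end{equation}
We call $\pi\in\cU$ an \emph{equilibrium in the variance clock} if, for all $x\ge0$ and $\delta\in\cU$,
\begin{equation}\label{Eq:ClockTest}
\limsup_{h\downarrow0}\frac{G(\pi,\delta;\tau_x,\tau_{x+h})}h\le0\quad\text{a.s.}
\end{equation}

\begin{theorem}\label{Thm:Clock}
In both problems and for every kernel in Assumption \ref{Assum:K}, $\hat\pi$ is the unique equilibrium in the variance clock. It satisfies $G(\hat\pi,\delta;\tau_x,\tau_{x+h})\le Ch^2$.
\end{theorem}

By Theorem \ref{Thm:Threshold}, the two clocks give the same set of equilibria if and only if $K\in L^2$.

\section{Concluding remarks}\label{Sec:Con}
The portfolio formulas of \citet{hw} extend to all integrable completely monotone kernels. The calendar-time condition that justifies them selects a bounded strategy exactly when the kernel is square integrable. Beyond this threshold, the formulas can still be justified by a game played in the variance clock. Two questions remain open. Our example in Section \ref{Sec:Spurious} uses the symmetry $b(2\theta-x)=b(x)$, and we do not know whether the const-MV problem has a bounded counterpart. We have also determined the exact orders only for the fractional kernel.

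\appendix
\section{Facts about Volterra equations}\label{App:Tools}
Resolvents of locally integrable completely monotone kernels are completely monotone \citep[Theorem 5.3.1]{gls}. Hence $k$ is strictly positive, nonincreasing and log-convex. In particular,
\begin{equation}\label{Eq:LogConvex}
x\mapsto k(x+h)/k(x)\ \text{ is nondecreasing with values in }(0,1].
\end{equation}
For $\lambda>0$, the solution $k_\lambda$ of $k_\lambda+\lambda k*k_\lambda=k$ is also positive. As $k\le K=k+\kappa K*k$, Young's inequality shows that $k\in L^2$ if and only if $K\in L^2$.

Solving the linear part of \eqref{Eq:X} gives
\begin{equation}\label{Eq:Resolved}
X_t=\int_0^t\xi_0(s)ds+\sigma(k*M)(t)=\int_0^t\xi_0(s)ds+\sigma\int_0^t\bar k(t-u)dM_u.
\end{equation}
The Burkholder--Davis--Gundy (BDG) inequality yields $\E[X_T^{2j}]\le C_j(1+\E[X_T^j])$, so $X_T$ has all moments. Integration by parts shows that $\xi_r(s)$ is jointly continuous on $r<s$. By \eqref{Eq:Resolved}, it is the derivative of the continuous nondecreasing function $s\mapsto\E_r[X_s]$, so it is nonnegative.

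For $r<t$ and bounded Borel $g$, we have
\begin{equation}\label{Eq:Linear}
\int_r^tg(t-u)dX_u=\int_r^tg(t-u)\xi_r(u)du+\sigma\int_r^t(k*g)(t-u)dM_u.
\end{equation}
This follows from \eqref{Eq:Resolved} for indicators of intervals, and then from a monotone class argument. By truncation, it also holds for nonnegative $g$ with $k*g$ bounded.

Taking $g=1$ on $[t,t+h]$ gives $X_{t+h}-X_t=m_1+\sigma\int_t^{t+h}\bar k(t+h-u)dM_u$. Therefore
\begin{equation}\label{Eq:m2}
m_2=m_1^2+\sigma^2\int_0^h\bar k(h-x)^2\xi_t(t+x)dx,\qquad m_4\le C\big(m_1^4+\bar k(h)^4m_2\big).
\end{equation}
Since $m_1\to0$, $m_1^2\le m_2$ and $m_3^2\le m_2m_4$, we obtain, a.s. as $h\downarrow0$,
\begin{equation}\label{Eq:Small}
m_2(t,h)=o(m_1(t,h)),\qquad m_3(t,h)=o(m_2(t,h)).
\end{equation}

The next two lemmas are variants of standard results for affine Volterra processes \citep{alp,aj}. We prove them in the form that we need.

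\begin{lemma}\label{Lem:Riccati}
Let $F$ be a polynomial that is bounded above, with $F(0)\ge0$. Let $f=0$, or let $f=k(\cdot+h)$ with $h>0$. Then $\psi=f+k*F(\psi)$ has a unique continuous solution on $[0,T]$, and $\psi\ge0$.
\end{lemma}
\begin{proof}
The contraction principle gives a unique local solution, which extends as long as it stays bounded. Clearly $\psi\le f+\bar k\sup F$. On a compact interval of existence, write $F(\psi)=F(0)+a\psi$ with $a$ continuous, and take $\lambda>\sup|a|$. Then
\[
\psi=(f-\lambda k_\lambda*f)+k_\lambda*\big(F(0)+(\lambda+a)\psi\big).
\]
By \eqref{Eq:LogConvex}, $\lambda k_\lambda*f\le(f/k)\,(\lambda k_\lambda*k)\le f$. All terms in the Neumann series of this linear equation are thus nonnegative. Hence $\psi\ge0$, and the solution is global.
\end{proof}

\begin{lemma}\label{Lem:Exp}
Let $R$ be a continuous local martingale with $R_0=0$ and $d\ang{R}\le C\,dX$. Its stochastic exponential $\cE(R)$ is a martingale, and $\E^\Q[X_T^2]<\infty$ for $d\Q=\cE(R)_Td\p$.
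\end{lemma}
\begin{proof}
Take $\tau_n$ from \eqref{Eq:Clock}. By Novikov's criterion, $d\Q_n=\cE(R)_{\tau_n}d\p$ is a probability measure. Under it, $M^n=M-\ang{M,R}_{\cdot\wedge\tau_n}$ is a local martingale with bracket $X$, and $|M-M^n|\le CX$. The process $\Xi_t=X_{t\wedge\tau_n}+\sup_{s\le t\wedge\tau_n}|M^n_s|$ is nondecreasing, so \eqref{Eq:Resolved} gives $X_{t\wedge\tau_n}\le C+C(k*\Xi)(t)$.

By Jensen's and Doob's inequalities, $f_n(t)=\E^{\Q_n}[X^2_{t\wedge\tau_n}]$ satisfies $f_n\le C+Ck*f_n$, with $C$ independent of $n$. The convolution Gronwall inequality gives $f_n(T)\le C$. Hence $\E[\cE(R)_T]\ge\Q_n(\tau_n=T)\ge1-C/n^2$, which proves the first claim. The second follows by monotone convergence, as $\Q=\Q_n$ on $\cF_{\tau_n}$.
\end{proof}

\section{Proofs of results}\label{App:Proofs}
We use the truncation $[x]=\max\{-1,\min\{x,1\}\}$.

\subsection{Proof of Lemma \ref{Lem:FOC}}
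\begin{proof}
For deterministic $\pi$, put $\chi_t=\int_t^Tk(s-t)b(\pi_s)ds$. By \eqref{Eq:Linear}, $dU=\pi\,dN+\sigma\chi\,dM$. So $\pi$ is tame and $z=\pi+\rho\sigma\chi$, which gives \eqref{Eq:DetRes}. For $\pi=\hat\pi$, we have $\chi_t=\psi(T-t)$ and $e=0$.

Now suppose that $\pi\in\cU$ has zero residual. Put $\delta=\pi-\hat\pi$ and $a=\theta-\varepsilon(\pi+\hat\pi)/2$, so that $b(\pi)-b(\hat\pi)=a\delta$. Let $Z_t=\E_t\int_0^Ta\delta\,dX$ and write $d\ang{Z,N}=\zeta\,dX$. Subtracting the two residuals gives
\begin{equation}\label{Eq:Diff}
(\gamma+\varepsilon)\delta=-\gamma\zeta.
\end{equation}
Apply Lemma \ref{Lem:Exp} to $R=-\frac{\gamma}{\gamma+\varepsilon}\int a\,dN$. By \eqref{Eq:Diff} and Girsanov's theorem,
\[
D_t\triangleq\E_t\int_t^Ta\delta\,dX=Z_t-\ang{Z,R}_t
\]
is a $\Q$-local martingale. Moreover,
\[
|D_t|\le C\,\E_t[X_T]=C\Big(\E[X_T]+\sigma\int_0^t\bar k(T-u)dM_u\Big).
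\]
Under $\Q$, the last integral is a square integrable martingale plus a process bounded by $CX_T$. Thus $\sup_t|D_t|$ is $\Q$-integrable, and $D$ is a $\Q$-martingale. As $D_T=0$, we get $D=0$. Then $Z$ is continuous and of finite variation, so $\zeta=0$. Finally, \eqref{Eq:Diff} gives $\delta=0$.
\end{proof}

\subsection{Proof of Lemma \ref{Lem:Gain}}
\begin{proof}
(1). Set $\beta=b(\pi+\delta)-b(\pi)=(\theta-\varepsilon\pi)\delta-\varepsilon\delta^2/2$ and
\[
A=\int_\tau^{\tau'}\beta\,dX,\qquad I_s=\int_\tau^s\delta\,dN,\qquad V_s=U_s-U_\tau,\qquad s\ge\tau.
\]
The deviation adds $A+I_{\tau'}$ to $Y^\pi$. We have $\Cov_\tau(Y^\pi,I_{\tau'})=\E_\tau\int_\tau^{\tau'}\delta z\,dX$ and $\Cov_\tau(Y^\pi,A)=\E_\tau[AV_{\tau'}]$. Expanding the variance gives the identity in \eqref{Eq:Gain}, with
\begin{equation}\label{Eq:Rem}
\cR=-\gamma\,\E_\tau\big[A(V_{\tau'}+I_{\tau'})\big]-\frac\gamma2\Var_\tau[A].
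\end{equation}
The bound on $\cR$ follows from $\E_\tau[A^2]\le Cm_2$, $\E_\tau[I_{\tau'}^2]\le Cm_1$ and $\E_\tau[V_{\tau'}^2]=w$.

(2). As $V+I$ is a martingale, $\E_\tau[A(V_{\tau'}+I_{\tau'})]=\E_\tau\int_\tau^{\tau'}\beta(V+I)dX$. Drop the last term of \eqref{Eq:Rem}, use $|\beta|\le C|\delta|$, and complete the square in $|\delta|$. This gives
\[
G\le C\,\E_\tau\int_\tau^{\tau'}\big(e^2+(V+I)^2\big)dX.
\]
Tameness and BDG imply $\E_\tau[\sup_{[\tau,\tau']}(V+I)^4]\le Cm_2$. By the Cauchy--Schwarz inequality, $\E_\tau\int_\tau^{\tau'}(V+I)^2dX\le Cm_2$.

(3). Here $\tau=t$, and all integrals run over $(t,t+h]$. Since $e=0$, the function $z=(\theta-\varepsilon\hat\pi)/\gamma$ is deterministic and continuous, with $z_t\ne0$. For small $h$, we thus have $z^2\ge c$ and $c\,dX\le d\ang{V}\le C\,dX$ on this interval. It\^o's formula gives
\[
\E_t[V_{t+h}^4]=6\,\E_t\int V^2d\ang{V},\qquad \E_t[V_{t+h}^6]=15\,\E_t\int V^4d\ang{V}.
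\]
By the Doob and BDG inequalities,
\begin{equation}\label{Eq:V}
cm_2\le\E_t\int V^2dX\le Cm_2,\qquad \E_t\int V^4dX\le Cm_3.
\end{equation}

Take $\delta_s=-\eta z_s[V_s]\id_{\{s>t\}}$ with $\eta\in(0,1]$. Then $\beta=\gamma z\delta-\varepsilon\delta^2/2$. Each of
\[
\E_t[A^2],\qquad \E_t[I_{t+h}^2]=\E_t\int\delta^2dX,\qquad \E_t\int\delta^2|V|dX
\]
is at most $C\eta^2m_2$, with $C$ independent of $\eta$. We insert these bounds in \eqref{Eq:Gain} and \eqref{Eq:Rem}. Using $x[x]\ge x^2-x^4$ and \eqref{Eq:V}, we obtain
\[
G_t^h(\hat\pi,\delta)\ge\gamma^2\eta\,\E_t\int z^2V[V]dX-C\eta^2m_2\ge(c\eta-C\eta^2)m_2-Cm_3.
\]
Fix a small $\eta$ and apply \eqref{Eq:Small}.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Spot}}
\begin{proof}
The process $Z_r=\xi_r(t)$, $r<t$, is a continuous nonnegative martingale. It has a finite limit $Z_t=\nu_t$. By \eqref{Eq:LogConvex}, $q_h(r)=k(t+h-r)/k(t-r)$ is nonincreasing in $r$. It tends to $1$ as $h\downarrow0$ for each $r<t$. Let $\mu_h$ be the measure $-dq_h$ on $[0,t)$, with an additional mass $q_h(t-)$ at $t$. Integration by parts gives
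\[
\xi_t(t+h)-\xi_0(t+h)=\int_0^tq_h\,dZ=\int_{[0,t]}(Z_r-Z_0)\mu_h(dr).
\]
The measures $\mu_h$ converge weakly to the unit mass at $t$. Hence $\xi_t(t+h)\to\nu_t$ a.s., and averaging gives $m_1(t,h)/h\to\nu_t$.

Suppose that $K\notin L^2$. By Lemma \ref{Lem:Riccati}, there is a continuous $\psi_h\ge0$ with
\[
\psi_h=k(\cdot+h)-k*g_h,\qquad g_h=\frac{\sigma^2}2\psi_h^2.
\]
Subtracting \eqref{Eq:Linear} from \eqref{Eq:xi} yields
\[
\xi_t(t+h)=\xi_0(t+h)-(g_h*\xi_0)(t)+\sigma\int_0^t\psi_h(t-u)dM_u+\frac{\sigma^2}2\int_0^t\psi_h(t-u)^2dX_u.
\]
By Lemma \ref{Lem:Exp},
\begin{equation}\label{Eq:Laplace}
\E\big[\exp(-\xi_t(t+h))\big]=\exp\big((g_h*\xi_0)(t)-\xi_0(t+h)\big).
\end{equation}

We claim that $\liminf_{h\downarrow0}\int_0^ag_h\ge1$ for every $a\in(0,t)$. Otherwise, $\int_0^ag_h\le c<1$ along a sequence $h\downarrow0$. Along this sequence, for $0<x\le a$,
\[
\int_0^x\psi_h\ge\bar k(x+h)-\bar k(h)-c\,\bar k(x)\longrightarrow(1-c)\bar k(x)\ge(1-c)\,xk(x).
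\]
Fatou's lemma and Hardy's inequality then give
\[
(1-c)^2\int_0^ak^2\le\liminf\int_0^a\Big(\frac1x\int_0^x\psi_h\Big)^2dx\le4\liminf\int_0^a\psi_h^2\le\frac8{\sigma^2}.
\]
This contradicts $k\notin L^2$ and proves the claim.

As $\xi_0$ is continuous and nonnegative, the claim implies $\liminf_{h\downarrow0}(g_h*\xi_0)(t)\ge\xi_0(t)$. Letting $h\downarrow0$ in \eqref{Eq:Laplace} gives $\E[\exp(-\nu_t)]\ge1$. Hence $\nu_t=0$ a.s.
\end{proof}

\subsection{Proofs of Theorems \ref{Thm:Threshold} and \ref{Thm:Clock}}
One argument gives uniqueness for both clocks. As in \citet{hu}, the first-order condition is obtained by differentiation.

\begin{lemma}\label{Lem:Unique}
Let $(\tau_x)_{x\ge0}$ be any nondecreasing family of stopping times in $[0,T]$. Suppose that $X_{\tau_0}=0$, that $X_{\tau_x}\to X_T$ as $x\to\infty$, and that $\E[(X_{\tau_{x+h}}-X_{\tau_x})^2]\le Ch^2$. If $\pi\in\cU$ satisfies \eqref{Eq:ClockTest} for almost every $x$ and all $\delta\in\cU$, then $\pi=\hat\pi$.
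\end{lemma}
\begin{proof}
Take $\delta=[e]/(\gamma+\varepsilon)$ and put $B=\int[e]^2dX$. By \eqref{Eq:Gain},
\[
0\le\E_{\tau_x}\big[B_{\tau_{x+h}}-B_{\tau_x}\big]\le2(\gamma+\varepsilon)(G-\cR).
\]
The nondecreasing function $x\mapsto\E[\ang{U}_{\tau_x}]$ has a finite derivative at almost every $x$. At such a point, $\E[w]=O(h)$, and so $\E|\cR|=O(h^{3/2})$. If \eqref{Eq:ClockTest} also holds there, then $h^{-1}\E_{\tau_x}[B_{\tau_{x+h}}-B_{\tau_x}]\to0$ in probability. This family has bounded second moments, so it also converges in mean. The Lipschitz function $x\mapsto\E[B_{\tau_x}]$ therefore has zero derivative almost everywhere. Hence $B_T=0$, and Lemma \ref{Lem:FOC} applies.
\end{proof}

We also need a conditional form of the Hardy--Littlewood maximal inequality. Differentiation results of this type are classical; see \citet{af}.

\begin{lemma}\label{Lem:Max}
Let $B$ be adapted, right-continuous and nondecreasing, with $B_0=0$ and $\E[B_T]<\infty$. For almost every $t$, we have $\E_t[B_{t+h}-B_t]=O(h)$ a.s.
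\end{lemma}
\begin{proof}
Extend $B$ constantly after $T$. Fix $\lambda>0$ and $d=2^{-n}$. Let $\Omega_n(t)$ be the event that $\E_t[B_{t+id}-B_t]>\lambda id$ for some $i\in\{1,\dots,2^n\}$.

Given $u\in[0,d)$, scan the points $t_j=u+jd<T$ in increasing order. When $\Omega_n(t_j)$ occurs, select $[t_j,t_j+id)$ with the least such $i$, and resume the scan at its right endpoint. The selected intervals are disjoint and contain every $t_j$ at which $\Omega_n(t_j)$ occurs. Whether an interval is selected is known at its left endpoint. Therefore
\[
\lambda d\sum_j\p(\Omega_n(t_j))\le\E\sum_{\text{selected}}(B_{t_j+id}-B_{t_j})\le\E[B_T].
\]
Averaging over $u$ gives $\int_0^T\p(\Omega_n(t))dt\le\E[B_T]/\lambda$. The events increase with $n$. Letting $n\to\infty$ and then $\lambda\to\infty$ proves the claim for dyadic rational $h$. The monotonicity of $B$ gives it for all rational $h$.
\end{proof}

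\begin{proof}[Proof of Theorem \ref{Thm:Threshold}]
(1). Lemma \ref{Lem:Gain} (2), \eqref{Eq:Small} and Proposition \ref{Prop:Spot} give $G_t^h(\hat\pi,\delta)\le Cm_2(t,h)=o(h)$. For uniqueness, \eqref{Eq:Resolved} and Minkowski's inequality yield
\[
\Var[X_{t+h}-X_t]=\sigma^2\int_0^{t+h}\Big(\int_0^hk(t+y-u)\id_{\{u<t+y\}}dy\Big)^2\xi_0(u)du\le C\|k\|_{L^2}^2h^2.
\]
Also $\E[X_{t+h}-X_t]\le Ch$. Thus Lemma \ref{Lem:Unique} applies with $\tau_x=x\wedge T$.

(2). Since $|e|\le C+\gamma|z|$ and $z^2dX\le d\ang{U}$, \eqref{Eq:Gain} implies
\begin{equation}\label{Eq:Crude}
|G_t^h(\pi,\delta)|\le C\Big(m_1+m_2+\sqrt{(m_1+m_2)w}\Big).
\end{equation}
By Proposition \ref{Prop:Spot} and \eqref{Eq:Small}, $m_1+m_2=o(h)$ a.s. at every $t\in(0,T)$. The gain is therefore $o(h)$ whenever $w(t,h)=O(h)$. For a tame strategy, $w\le Cm_1$, so this holds at every such $t$. For a general strategy, Lemma \ref{Lem:Max} with $B=\ang{U}$ shows that it holds outside a null set of times, which does not depend on $\delta$.
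\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Clock}]
For the clock \eqref{Eq:Clock}, $X_{\tau_x}=x\wedge X_T$, so $m_2\le h^2$. Lemma \ref{Lem:Gain} (2) gives the bound for $\hat\pi$, and Lemma \ref{Lem:Unique} gives uniqueness.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Orders}}
\begin{proof}
Let $L(x)=x^{-\alpha}/\Gamma(1-\alpha)$ and $\ell=-L'$. As $K*L=1$, we have $k*(L+\kappa)=1$ and $\xi_0=k*(\kappa\phi+\nu_0L)$. Also $k(x)=x^{\alpha-1}E_{\alpha,\alpha}(-\kappa x^\alpha)$, where $E_{\alpha,\alpha}$ is the Mittag-Leffler function. Hence $k/K$ is continuous and strictly positive on $[0,T]$, with value $1$ at zero.

\emph{Step 1: the forward curve.} For $x>0$, define the nonincreasing function
\[
\Lambda_r(x)=\kappa\phi+\nu_0L(r+x)+\int_0^r\ell(r+x-u)dX_u.
\]
Note that $\Lambda_t(0+)=\Lambda_t$. Formula \eqref{Eq:Linear} with $g=L+\kappa$ reads
\[
\int_0^s(L(s-u)+\kappa)dX_u=\int_0^s(\kappa\phi+\nu_0L(u))du+\sigma M_s.
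\]
Subtract this identity at $s=r$ from the one at $s=r+x$, and condition on $\cF_r$. The result is $\big((L+\kappa)*\xi_r(r+\cdot)\big)(x)=\int_0^x\Lambda_r(y)dy$. Convolving with $k$ and differentiating, we obtain
\begin{equation}\label{Eq:Curve}
\xi_r(r+x)=\int_0^xk(x-y)\Lambda_r(y)dy.
\end{equation}
Both sides are continuous for $x>0$, so this holds a.s. for all $x\in(0,T-r]$. For $H>0$, it is a form of the conditional dynamics in \citet{er}.

\emph{Step 2: a conditional lower bound.} Let $r<t$ and $d=t-r$. We show that
\begin{equation}\label{Eq:Key}
\p(\Lambda_t<\infty\mid\cF_r)\ge\exp\big(-Cd^{1-2\alpha}\xi_r(t)\big),
\end{equation}
with $C$ independent of $r$. Put $a=(1+\alpha)/2<1$ and
\[
c_\alpha=\int_0^1\big((1-y)^{-a}-1\big)\ell(y)dy\in(0,\infty),\qquad c_0=\frac{4c_\alpha d^{1-a}}{\sigma^2}.
\]
For $\eta\in(0,d)$, consider the Lipschitz function $\varphi(x)=c_0(x\vee\eta)^{-a}$ and
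\[
g=\varphi(0)(L+\kappa)+(L+\kappa)*\varphi'.
\]
Then $k*g=\varphi$. The second summand is bounded, so \eqref{Eq:Linear} applies to $g$. Integration by parts gives
\[
g(x)=\varphi(x)(L(x)+\kappa)+\int_0^x\big(\varphi(x)-\varphi(x-y)\big)\ell(y)dy.
\]
Thus $g\ge0$ on $(0,\eta]$. For $\eta<x\le d$,
\[
g(x)\ge-c_0c_\alpha x^{-a-\alpha}\ge-c_0c_\alpha d^{1-a}x^{-1-\alpha}=-\frac{\sigma^2c_0^2}4x^{-1-\alpha}.
\]
Since $2a=1+\alpha$, it follows that
\begin{equation}\label{Eq:Super}
g(x)+\frac{\sigma^2}2\varphi(x)^2\ge\frac{\sigma^2c_0^2}4x^{-1-\alpha}\id_{\{x>\eta\}},\qquad 0<x\le d.
\end{equation}

By \eqref{Eq:Linear}, \eqref{Eq:Curve} and Lemma \ref{Lem:Exp},
\[
\E_r\exp\Big(-\int_r^t\Big(g+\frac{\sigma^2}2\varphi^2\Big)(t-u)dX_u\Big)=\exp\Big(-\int_0^d\varphi(d-y)\Lambda_r(y)dy\Big).
\]
The two factors in the last integral are monotone in opposite directions. Moreover, \eqref{Eq:Curve} gives $\xi_r(t)\ge k(d)\int_0^d\Lambda_r(y)dy$. Chebyshev's integral inequality therefore yields
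\[
\int_0^d\varphi(d-y)\Lambda_r(y)dy\le\frac{c_0d^{-a}}{1-a}\,\frac{\xi_r(t)}{k(d)}\le Cd^{1-2\alpha}\xi_r(t).
\]
Using \eqref{Eq:Super} and letting $\eta\downarrow0$, we find
\[
\E_r\exp\Big(-\frac{\sigma^2c_0^2}4\int_r^t\frac{dX_u}{(t-u)^{1+\alpha}}\Big)\ge\exp\big(-Cd^{1-2\alpha}\xi_r(t)\big).
\]
The random variable on the left is at most $\id_{\{\Lambda_t<\infty\}}$. This proves \eqref{Eq:Key}.

\emph{Step 3: a zero-one argument.} Let $r\uparrow t$ along a sequence. Both $\Lambda_t$ and $\nu_t$ are $\cF_{t-}$-measurable. By L\'evy's zero-one law and \eqref{Eq:Key},
\begin{equation}\label{Eq:Blow}
d^{1-2\alpha}\xi_r(t)\to\infty\quad\text{a.s. on }\{\Lambda_t=\infty\}.
\end{equation}
If $\alpha\le1/2$, the left side stays bounded because $\xi_r(t)$ converges. Hence $\Lambda_t<\infty$ a.s. In this case, $\nu_t=0$ a.s. by Proposition \ref{Prop:Spot}.

If $\alpha>1/2$, the martingale $\xi_\cdot(t)$ has bounded second moments, so $\E_r[\nu_t]=\xi_r(t)$. In particular, $\E[\nu_t]=\xi_0(t)>0$ and $\p(\nu_t>0)>0$. Comparing $k$ with $K$ gives $(k^2*k)(x)\le Cx^{2\alpha-1}k(x)$. By \eqref{Eq:Curve},
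\[
\Var_r[\nu_t]=\sigma^2\int_0^d(k^2*k)(d-y)\Lambda_r(y)dy\le Cd^{2\alpha-1}\xi_r(t).
\]
Therefore $\p(\nu_t=0\mid\cF_r)\le Cd^{2\alpha-1}/\xi_r(t)$. By \eqref{Eq:Blow} and L\'evy's law again, $\nu_t>0$ a.s. on $\{\Lambda_t=\infty\}$.

\emph{Step 4: the asymptotics.} On $\{\Lambda_t<\infty\}$, \eqref{Eq:Curve} gives
\[
\xi_t(t+x)\sim\frac{\Lambda_t\,x^\alpha}{\Gamma(1+\alpha)},\qquad x\downarrow0.
\]
Thus $\nu_t=0$ there, and the two events agree. Integration gives the formula for $m_1$. The formula for $m_2$ follows from \eqref{Eq:m2}, the relation $\bar k(x)\sim x^\alpha/\Gamma(1+\alpha)$, and a beta integral. Here $m_1^2$ is negligible because $2+2\alpha>1+3\alpha$. The event $\{\nu_t>0\}$ has positive probability only if $\alpha>1/2$. On it, the integral in \eqref{Eq:m2} is $O(h^{1+2\alpha})=o(h^2)$, so $m_2\sim m_1^2\sim\nu_t^2h^2$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Orders}}
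\begin{proof}
Fix $t\in(0,T)$. By Proposition \ref{Prop:Orders}, $m_1(t,h)/h^{p_-}$ and $m_2(t,h)/h^{p_+}$ have finite a.s. limits. Each limit is strictly positive with positive probability.

Let $\pi$ be continuous and deterministic. It is tame, so \eqref{Eq:Crude} gives $G_t^h(\pi,\delta)=O(h^{p_-})$. This proves (1).

If $\pi\ne\hat\pi$, its residual \eqref{Eq:DetRes} is continuous and is nonzero at some $t\in(0,T)$. For the constant deviation $\delta=e_t/(\gamma+\varepsilon)$, \eqref{Eq:Gain} and \eqref{Eq:Small} yield
\[
G_t^h(\pi,\delta)=\Big(\frac{e_t^2}{2(\gamma+\varepsilon)}+o(1)\Big)m_1(t,h).
\]
So $\pi$ is not an equilibrium of any order $p\ge p_-$. By Lemma \ref{Lem:Gain} (2), $\hat\pi$ is an equilibrium of every order $p<p_+$. By Lemma \ref{Lem:Gain} (3), applied near $T$, it is not an equilibrium of any order $p\ge p_+$. This proves (2) and (3).

Finally, an equilibrium of order $p\ge1$ is a weak equilibrium. For $H>0$, it equals $\hat\pi$ by Theorem \ref{Thm:Threshold} (1). This gives the last assertion.
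\end{proof}

\subsection{Proof of Theorem \ref{Thm:Spurious}}
\begin{proof}
\emph{Step 1: singularity.} We include a short proof that $dX$ is a.s. singular. For each $t$, the continuous martingale $\xi_\cdot(t)$ converges. Its bracket $\sigma^2\int_0^tk(t-u)^2dX_u$ is therefore a.s. finite. By Fubini's theorem, almost every path has this property for almost every $t$. If $X'(t)>0$, then $X_t-X_{t-x}\ge ax$ on $[0,t]$ for some $a>0$. Since $k^2$ is nonincreasing, this forces $\int_0^tk(t-u)^2dX_u\ge a\int_0^tk^2=\infty$. Hence $X'=0$ almost everywhere.

\emph{Step 2: construction of $\cD$.} Set $X_s=0$ for $s<0$. For fixed $n$, we claim that
\begin{equation}\label{Eq:Thin}
\int_0^T\id_{\{X_s-X_{s-r}<nr\}}dX_s\to0\quad\text{a.s. as }r\downarrow0.
\end{equation}
Fix a singular path, and a compact Lebesgue null set $\mathcal C$ whose complement has arbitrarily small $dX$-measure. For $s\in[jr,(j+1)r]$, we have $X_s-X_{jr}\le X_s-X_{s-r}$. As $X$ is continuous, this cell contributes at most $nr$ to the integral. The total length of the cells that meet $\mathcal C$ tends to zero. The other cells contribute at most $dX(\mathcal C^c)$. This proves \eqref{Eq:Thin}.

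By dominated convergence, choose $r_n>0$ such that the integral in \eqref{Eq:Thin} has mean at most $\eta2^{-n}$ for $r=r_n$. Define
\[
\cD=\big\{(s,\omega):X_s-X_{s-r_n}\ge nr_n\text{ for all }n\ge1\big\}.
\]
This set is predictable, and $\E\int_0^T\id_{\cD^c}dX\le\eta$.

Fix $t\in[0,T)$. Markov's inequality gives $\p(X_t-X_{t-r_n}\ge nr_n)\le\sup\xi_0/n$. Hence the $\cF_t$-measurable variable
\[
a_t=1\wedge\sup_{n\ge1}\big(nr_n-X_t+X_{t-r_n}\big)
\]
is a.s. strictly positive. If $\cD$ contains some $s\in(t,t+h]$, then $X_{t+h}\ge X_s\ge nr_n+X_{t-r_n}$ for all $n$. So $X_{t+h}-X_t\ge a_t$ in that case. Consequently,
\begin{equation}\label{Eq:Hidden}
\E_t\int_t^{t+h}\id_\cD\,dX\le\E_t\big[(X_{t+h}-X_t)\id_{\{X_{t+h}-X_t\ge a_t\}}\big]\le\frac{m_2(t,h)}{a_t}.
\end{equation}

\emph{Step 3: the strategy.} Put $\delta^0=\tilde\pi-\hat\pi=2(\theta-\hat\pi)\id_\cD$. As $b(2\theta-x)=b(x)$, we have
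\[
Y^{\tilde\pi}=Y^{\hat\pi}+\int_0^T\delta^0dN.
\]
Thus the means agree, $\tilde\pi$ is tame, and its residual is $-(1+\gamma)\delta^0$. Lemma \ref{Lem:Gain} (2) and \eqref{Eq:Hidden} prove (1), with $C_t=C(1+1/a_t)$.

Next apply \eqref{Eq:Gain} to $\hat\pi$ and $\delta^0$ on $(0,T]$. Here $e=0$ and $\beta=0$, so $\cR=0$ by \eqref{Eq:Rem}. This gives \eqref{Eq:Loss}. As $\eta\downarrow0$, the loss tends to $2(1+\gamma)\int_0^T(\theta-\hat\pi_s)^2\xi_0(s)ds$. This limit is positive: $\hat\pi_T\ne\theta$, and $\xi_0\ge\nu_0\wedge\phi$ because $0\le\kappa\bar k\le1$. The last inequality follows from $\kappa K(s)\bar k(s)\le\kappa(K*k)(s)\le K(s)$.

For the fractional kernel with $H\le0$, part (1) and \eqref{Eq:Orders} show that $\tilde\pi$ is an equilibrium of every order $p<3H+5/2$. By the proof of Theorem \ref{Thm:Orders}, these are exactly the orders for which $\hat\pi$ is an equilibrium.
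\end{proof}

\end{document}
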